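\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[comma,authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\dis}{\mathcal D}
\newcommand{\vp}{\varphi}
\newcommand{\one}{\mathbf 1}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\rmin}{r_{\min}}
\newcommand{\rmax}{r_{\max}}

\title{Individual vaccination as a myopic Nash equilibrium\\[4pt]
\large in uncertain epidemics with non-increasing contact rate and in finite SIR populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A person who considers a vaccine during an outbreak seems to need a forecast of what everybody else will do. We show that this forecast can be dispensed with in two models with homogeneous mixing and a perfect vaccine that never costs more than the infection.

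The first is a Kermack--McKendrick epidemic with non-increasing contact rate. Its infectivity, its severity and the risk of the vaccine are random, and public news arrives through an arbitrary exogenous filtration. Individuals are ranked by vaccine cost. Under boundedness and non-degeneracy conditions, a campaign is a mean field equilibrium if and only if almost every individual acts optimally for the epidemic in which nobody of higher rank is ever vaccinated. When the costs have a bounded density, the equilibrium exists, is unique, and is the limit of an explicit sequence of one-person stopping problems.

The second is the Markov SIR epidemic with $N$ individuals and unlimited vaccination capacity. With equal costs, every Nash equilibrium gives each individual, up to $C/N$, the cost she would bear if she alone had access to the vaccine. The constant depends neither on the initial state nor on the discount rate. The total value of herd protection thus stays bounded as $N$ grows. If the initial susceptible and infected fractions have positive limits, all these equilibria converge to that of Laguzet and Turinici.
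\end{abstract}

\section{Introduction}

A vaccine protects the person who takes it and also those she would have infected. Under a voluntary policy each person is therefore tempted to rely on the others, and the coverage is the outcome of a game. This was recognized by \citet{fine} and \citet{brito} and developed by \citet{bauch}.

During an outbreak the date of vaccination is part of the decision. \citet{francis} studied this timing problem in the SIR model. \citet{lt} formulated it as a mean field game and computed the equilibrium for identical individuals who know the whole future of a deterministic epidemic. They applied it to the French influenza campaign of 2009--10, and their discussion of that campaign shows what the theory lacked. Perceived costs differed between individuals, the parameters and the risk of the vaccine were uncertain, and people were invited in waves. They also left aside the passage from a finite population to the continuum.

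Later work on this game has kept a deterministic aggregate epidemic, as far as we know. \citet{dgg} prove uniqueness for identical individuals with a bounded vaccination rate, and observe numerically that the equilibrium cost of the $N$-player game converges at rate $1/N$. \citet{liu} add a choice of contacts and use a contraction argument on short horizons. The value of waiting for news is studied for an individual decision by \citet{fatemi}.

The general theory of timing games does not fill these gaps. With common noise, equilibria adapted to the noise are known to exist under strategic complementarity \citep{cdl} and in special solvable models \citep{nutz}. Approximate or randomized ones exist when the noise takes countably many values \citep{htz,fp}. Vaccination is not a game of complements, and the interaction passes through the whole history of the epidemic. As for finite games, general limit theorems lead to weak, possibly random, mean field equilibria \citep{lacker}, and the correspondence is delicate even in simple stopping games \citep{nst}.

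Our starting point is a feature of the formulas of \citet{lt}: the frontier of their vaccination region is computed from the epidemic \emph{without} vaccination. We show that this reflects a general principle. It yields existence and uniqueness under aggregate uncertainty, for a non-increasing contact rate and a bounded density of costs (Theorems~\ref{thm:myopia} and~\ref{thm:unique}). It also determines, up to $C/N$, the cost in every Nash equilibrium of the finite SIR game with equal costs and unlimited capacity, and it identifies the limit of these equilibria (Theorems~\ref{thm:finite} and~\ref{thm:limit}).

The principle has an economic ancestor. \citet{leahy} found that a competitive firm may ignore future entry when timing an investment, see also \citet{bk}. Likewise, the equalization of payoffs between early and late movers is familiar from \citet{ft}. In Leahy's setting the price depends on current capacity and an exogenous shock, and the equilibrium solves a planner's problem. Neither property holds here. We replace them by a comparison inequality for the epidemic and, in the finite game, by a fictitious individual who is renewed at each vaccination.

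\subsection{The model}\label{sec:model}

Public information is a filtration $(\mathcal F_t)$ satisfying the usual conditions. It does not depend on the decisions. The initially susceptible individuals have ranks $u\in(0,1]$. Infection costs $r_I$ and vaccination costs $\theta(u)r_V$, where $\theta:(0,1]\to(0,1]$ is deterministic and non-decreasing. Costs are discounted at rate $\dis\ge0$. The vaccine gives immediate and permanent immunity.

Invitations are sent in order of rank. They are described by an adapted, right-continuous, non-decreasing process $K$ with values in $[0,1]$, and rank $u$ may vaccinate from the date $T_u=\inf\{t:K_t\ge u\}$ on. Unlimited capacity corresponds to $K\equiv1$.

A \emph{coverage} is an adapted, right-continuous, non-decreasing process $X$ with $0\le X\le K$. It means that rank $u$, if still susceptible, is vaccinated at
\[
\sigma_u^X=\inf\{t:X_t\ge u\}\in[0,\infty].
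\]
The force of infection $\lambda^X$ and the cumulative risk $\vp^X$ of an unvaccinated person solve
\begin{equation}\label{eq:km}
\lambda^X(t)=\beta(t)\Big[a_0(t)+\int_0^ta(t-s)(1-X_s)\,d\vp^X(s)\Big],\qquad
\vp^X(t)=1-e^{-\int_0^t\lambda^X}.
\end{equation}
Here $\beta$ is the contact rate, $a$ is the infectivity profile multiplied by the initial susceptible fraction, and $a_0$ is the infectivity of initial and imported cases.

The data $\beta,a,a_0,r_I,r_V$ are random and jointly measurable. They may or may not be adapted. We assume that, almost surely and for a constant $M\ge1$:
\begin{enumerate}[(H1)]
\item $\beta$, $a$ and $a_0$ take values in $[0,M]$, $\beta$ is non-increasing, and $a\le Ma_0$;
\item on each bounded interval, $\dis+\beta a_0$ is bounded below by a positive deterministic constant;
\item $1/M\le r_V\le r_I\le1$.
\end{enumerate}
The SIR model has $\beta$ constant, $a_0(t)=I_0e^{-\gamma t}$ and $a(t)=S_0e^{-\gamma t}$, with $I_0>0$. The SEIR model with some exposed and some infectious individuals at time $0$ is also covered, as are random importations and restrictions imposed at random dates.

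Once the data are fixed, the plan to vaccinate at date $t\in[0,\infty]$ costs
\begin{equation}\label{eq:cost}
c_u^X(t)=r_I\int_0^te^{-\dis s}d\vp^X(s)+\theta(u)Q^X(t),\qquad
Q^X(t)=r_Ve^{-\dis t}(1-\vp^X(t))\one_{t<\infty}.
\end{equation}
A stopping time is \emph{admissible} for $u$ if it is at least $T_u$. It is \emph{optimal for $u$ against $X$} if it minimizes $\E c_u^X(\tau)$ among admissible stopping times $\tau$. A coverage $X$ is an \emph{equilibrium} if $\sigma_u^X$ is optimal for $u$ against $X$ for almost every $u$. Mixed strategies, and strategies not ordered by rank, produce no other equilibrium coverages (Remark~\ref{rem:mixed}).

\subsection{Questions raised by the equilibrium}

An individual who waits may learn that the vaccine is unnecessary. She may also be protected by people who vaccinate after the next bad news, and those people reason as she does. It is not clear that such expectations can be made consistent. If they can, there might be several consistent ones, so that a rumor could decide the fate of a campaign.

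A finite population raises a further question. Its members can see who has been vaccinated, and can coordinate or threaten. Can they obtain in this way some of the herd protection that a planner would provide?

\section{Presentation of the theoretical results: the uncertain epidemic}

\subsection{Individual myopic strategy}

The coverage $X\wedge u=\min(X,u)$ describes a campaign that follows $X$ and stops for good when it reaches rank $u$. Theorem~\ref{thm:myopia} in Appendix~\ref{app:myopia} states that, under (H1)--(H3),
\[
X\text{ is an equilibrium}\iff \sigma_u^X\text{ is optimal for $u$ against }X\wedge u\text{ for almost every }u.
\]
An individual must still anticipate the news and the epidemic. But she may assume that nobody will vaccinate after her: the assumption is false in general, and the decision is nevertheless correct.

\subsection{Equilibrium strategies}

The condition on rank $u$ involves only lower ranks, which suggests a construction. Divide the population into $n$ equal groups. The first solves its stopping problem as if there were no other vaccination, the second solves its problem given the first, and so on. Suppose that the costs have a bounded density, that is, for some $\kappa>0$,
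\begin{equation}\label{eq:density}
\theta(u')-\theta(u)\ge\kappa(u'-u)\qquad(u\le u').
\end{equation}
Theorem~\ref{thm:unique} in Appendix~\ref{app:unique} shows that there is then exactly one equilibrium, and that the construction approaches it at rate $1/n$ on bounded time intervals. Neither the horizon nor the interaction has to be small. Since the filtration is arbitrary, it may contain signals independent of everything else. Such signals do not improve any individual strategy, so by uniqueness they leave the equilibrium unchanged.

With unlimited capacity, Corollary~\ref{cor:value} bounds what rank $u$ gains from the vaccination of all the others by $\theta(u)-\theta(0^+)$. For equal costs the gain is zero in every equilibrium. In that case better public information never raises the equilibrium cost.

\begin{remark}\label{rem:season}
Uniqueness can fail when $\beta$ increases. Take the deterministic SIR model with $\gamma=1$, $I_0=1-S_0=\varepsilon$, $\dis=0$, $K\equiv1$, $r_I=r_V=1$ and $\theta(u)=0.83+0.02u$. Let $\beta=2$ before a date $T$ and $\beta=4.8$ afterwards. Only the dates $0$ and $\infty$ can be optimal. A constant coverage $x$ is therefore an equilibrium if $\vp^x(\infty)=\theta(x)$, or if $x=0$ and $\vp^0(\infty)\le0.83$.

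Let $T\to\infty$ and then $\varepsilon\to0$, and use the final size equation. For $x=0$ the first wave gives a risk of about $0.80$ and leaves too few susceptibles for a second. For $x=1/2$ there is no first wave, and the second has reproduction number $2.4$ and gives a risk of about $0.88$. For $x=1$ the risk tends to $0$. By continuity in $x$, there are at least three equilibria for suitable $\varepsilon$ and $T$.
\end{remark}

\section{Presentation of the theoretical results: the finite population}\label{sec:finite}

In this Section $\beta,\gamma>0$ are known constants and the capacity is unlimited. Among $N$ individuals, $s_t$ are susceptible and $i_t$ are infected. Each susceptible is infected at rate $\lambda=\beta i_t/N$, and each infected recovers at rate $\gamma$. The players are the $s_0$ initial susceptibles. Infection costs $1$, vaccination costs $r_j$ to player $j$, and
\[
0<\rmin\le r_1\le\dots\le r_{s_0}<1.
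\]

We describe the game in stages, as in \citet{mv}. An \emph{event} is an infection, a recovery, or the vaccination of one or several players. Events are public, with their dates and the identities involved. At time $0$ and after each event, every susceptible chooses a delay in $[0,\infty]$. If the smallest delay expires before the next infection or recovery, the players who chose it are vaccinated. Several events may thus occur at one date, and there are at most $2N$ in all.

A strategy gives the delay as a measurable function of the public history and of a private signal received before the start. The signals may be correlated with each other, but are independent of the infection and recovery clocks. Our Nash equilibria therefore include asymmetric, mixed and correlated ones, and those sustained by threats.

Let $W^r(n,i)$ be the least expected discounted cost of a susceptible with vaccine cost $r$ who faces $i$ infected individuals and $n$ other susceptibles, none of whom ever vaccinates. It is computed from $W^r(n,0)=0$ and
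\begin{equation}\label{eq:W}
W^r(n,i)=\min\Big\{r,\ \frac{1+nW^r(n-1,i+1)+mW^r(n,i-1)}{1+n+m+\dis N/(\beta i)}\Big\},\qquad m=\frac{\gamma N}{\beta}.
\end{equation}
Suppose that all costs equal $r$. Theorem~\ref{thm:finite} in Appendix~\ref{app:finite} shows that in every Nash equilibrium the expected cost $J_j$ of every player satisfies
\[
W^r(s_0-1,i_0)-\frac CN\le J_j\le W^r(s_0-1,i_0),
\]
where $C$ depends only on $r$ and $\beta/\gamma$. This holds even with a single initial case. Added over the whole population, the benefit that people draw from each other's access to the vaccine is at most the cost of $C$ infections.

Theorem~\ref{thm:limit} in Appendix~\ref{app:limit} deals with trajectories when the initial fractions have positive limits. With equal costs, every sequence of Nash equilibria converges to the equilibrium of \citet{lt}. With a bounded density of costs, every sequence converges to the equilibrium of Theorem~\ref{thm:unique}, provided that almost nobody wishes to vaccinate at time $0$. This last restriction cannot be dropped (Remark~\ref{rem:threat}).

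\section{An application to the interpretation of low coverage}

When French demand for the vaccine fell in December 2009, the remaining risk of infection was $5$--$10\%$ according to \citet{lt}. Under perfect foresight, they read this figure as the cost ratio perceived by those who stopped. Under uncertainty the same behavior is compatible with a much smaller ratio.

Take $\dis=0$, $r_I=1$ and $\theta\equiv1$. Let $r_V=1$ with probability $q$ and $r_V=\varepsilon$ otherwise, and suppose that the only news is the publication of $r_V$ at a date $t_1$. Consider a susceptible at an earlier date. Suppose her risk is at most $p_1$ before $t_1$, and at most $p$ overall whatever the verdict. Vaccinating now costs $q+(1-q)\varepsilon$. Waiting, and vaccinating only after a favorable verdict, costs at most $p_1+qp+(1-q)\varepsilon$. She therefore waits whenever $p_1<q(1-p)$.

For example, with an expected cost ratio close to $1\%$ and a remaining risk of $10\%$, she waits if the risk before the verdict is below $0.9\%$. We have not fitted this example to data. It shows that the remaining risk alone does not identify the perceived cost.

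\section{Discussion and conclusions}

In both models the reason for myopia is the same. Later vaccinations take place only when somebody with an equal or higher cost finds it optimal to stop waiting. At such a moment our individual would also stop, and her cost is then the price of the vaccine whatever the others do.

The results have limits. We use homogeneous mixing and a perfect vaccine. Capacity enters only through invitations ordered by cost, which differs from the random rationing of \citet{lt}. The news is exogenous, so learning about side effects from the domestic campaign is excluded. Under uncertainty, existence and uniqueness are proved only under \eqref{eq:density}, although the myopic characterization holds without it. Finally, the finite population results concern the Markov SIR model with known parameters.

\appendix

\section{On the epidemic model with vaccination}

Hypotheses (H1)--(H3) are in force in Appendices A--D. In this Appendix the data are fixed, and $X,Y$ are right-continuous non-decreasing paths in $[0,1]$.

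Monotonicity with respect to vaccination is known for branching approximations \citep{ball}. We need a quantitative form. Its proof uses the integrated epidemic equation, as in \citet{diekmann}, and the scaling argument for concave operators of \citet{kras}.

\begin{lemma}\label{lem:comp}
Equation \eqref{eq:km} has a unique solution, $\lambda^X\le2M^2$, and for $t\in[0,\infty]$
\begin{equation}\label{eq:comp}
\vp^Y(t)-\vp^X(t)\le M\int_0^t(X_s-Y_s)^+\,d\vp^X(s).
\end{equation}
\end{lemma}

\begin{proof}
The bound on $\lambda^X$ is immediate. For a continuous non-decreasing $L$ with $L(0)=0$, put
\[
F^X[L](t)=\int_0^t(1-X_s)\,d(1-e^{-L(s)})=\int_0^1\big(1-e^{-L(t\wedge\sigma_u^X)}\big)du.
\]
Let $\Lambda_0(t)=\int_0^t\beta a_0$ and $B(t,s)=\int_0^{t-s}\beta(s+v)a(v)\,dv$. By (H1), $B$ is non-increasing in $s$ and $B(t,0)\le M\Lambda_0(t)$. Equation \eqref{eq:km} says that $\Lambda^X=\int_0^\cdot\lambda^X$ solves $L=\Lambda_0+\cK^X[L]$, where
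\[
\cK^X[L](t)=\int_0^tB(t,s)\,dF^X[L](s)=\int_0^tF^X[L](s)\,\big(-d_sB(t,s)\big).
\]
The operator $\cK^X$ preserves order, its values are non-decreasing and $M^2$-Lipschitz, and $\cK^X[bL]\le b\cK^X[L]$ for $b\ge1$.

Iteration from $0$ increases to a solution. The measure $-d_sB(t,s)$ gives mass at most $M^2(t-t_0)$ to $[t_0,t]$, so uniqueness follows on successive intervals of length $1/(2M^2)$. If $L\ge\Lambda_0+\cK^X[L]$ on $[0,t]$, iteration from $L$ decreases to the solution. Hence $L\ge\Lambda^X$ on $[0,t]$.

Fix $t<\infty$ and let $\alpha$ be the right side of \eqref{eq:comp}. We may assume $\alpha<1$. On $[0,t]$ we have $F^Y[\Lambda^X]\le F^X[\Lambda^X]+\alpha/M$, and therefore
\[
\Lambda_0+\cK^Y\Big[\frac{\Lambda^X}{1-\alpha}\Big]\le\Lambda_0+\frac{\cK^X[\Lambda^X]+\alpha\Lambda_0}{1-\alpha}=\frac{\Lambda^X}{1-\alpha}.
\]
Thus $\Lambda^X(t)\ge(1-\alpha)\Lambda^Y(t)$. By concavity $\vp^X(t)\ge(1-\alpha)\vp^Y(t)$, which gives \eqref{eq:comp}. The case $t=\infty$ follows by a limit.
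\end{proof}

For $s\le t$, let $G_u^X(s,t)=c_u^X(s)-c_u^X(t)$ be the gain from postponing vaccination from $s$ to $t$. It is non-decreasing in $u$, because $Q^X$ is non-increasing on $[0,\infty]$.

\begin{lemma}\label{lem:cost}
\begin{enumerate}[a/]
\item For $t\in[0,\infty]$, we have $c_u^Y(t)-c_u^X(t)\le M\int_0^t(X-Y)^+d\vp^X$. In particular $c_u^Y\le c_u^X$ if $Y\ge X$, and $c_u^Y(t)=c_u^X(t)$ if $X=Y$ on $[0,t)$.
\item For each $T<\infty$ there is a deterministic constant $C_T$ with the following property. If $s\le T$, $s\le t\le\infty$, $\ell=\min(t-s,1)$ and $u\le u'$, then
\begin{align}
G_{u'}^X(s,t)-G_u^X(s,t)&\ge(\theta(u')-\theta(u))\,\ell/C_T,\label{eq:sort}\\
|G_u^X(s,t)-G_u^Y(s,t)|&\le C_T\,\ell\int_0^\infty|X_v-Y_v|\,dv.\label{eq:lip}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Item a/} For finite $t$, integration by parts gives
\[
c_u^X(t)=r_I\dis\int_0^te^{-\dis s}\vp^X(s)\,ds+(r_I-\theta(u)r_V)e^{-\dis t}\vp^X(t)+\theta(u)r_Ve^{-\dis t}.
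\]
So $\vp^X$ is integrated against a positive measure of mass at most $1$. The same is true for $t=\infty$. Now apply \eqref{eq:comp}.

\textbf{Item b/} By (H2) and (H3), $-(Q^X)'=r_Ve^{-\dis t}(1-\vp^X)(\dis+\lambda^X)$ is bounded below by a positive constant on $[0,T+1]$. This gives \eqref{eq:sort}.

Let $\delta=\int_0^\infty|X-Y|$. By \eqref{eq:comp} and a/, both $|\vp^X-\vp^Y|$ and $|c_u^X-c_u^Y|$ are at most $2M^3\delta$. This proves \eqref{eq:lip} when $t\ge s+1$. By \eqref{eq:km}, the function $f=|(\vp^X)'-(\vp^Y)'|$ satisfies $f(v)\le C\delta+M^2\int_0^vf$. Gronwall's lemma bounds $f$ by a constant times $\delta$ on $[0,T+1]$. The same bound then holds for $|(c_u^X)'-(c_u^Y)'|$, which proves \eqref{eq:lip} when $t\le s+1$.
\end{proof}

\section{Individual strategies}

The function $c_u^X$ takes values in $[0,1]$. It is continuous on $[0,\infty)$ and lower semicontinuous at $\infty$.

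\begin{lemma}\label{lem:exchange}
Let $X,Y$ be coverages.
\begin{enumerate}[a/]
\item Every rank has an optimal stopping time against $X$.
\item Let $u\le u'$. Let $\tau$ be optimal for $u$ against $Y$, and $\sigma$ optimal for $u'$ against $X$. If $A\in\mathcal F_\sigma$ and $A\subset\{\sigma<\tau\}$, then
\[
\E[G_{u'}^X(\sigma,\tau)\one_A]\le0\le\E[G_u^Y(\sigma,\tau)\one_A].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Item a/} Let $e(\tau)\ge0$ be the excess of $\E c_u^X(\tau)$ over its infimum. We have $e(\tau\vee\tau')+e(\tau\wedge\tau')=e(\tau)+e(\tau')$. If $e(\tau_k)\le2^{-k}$, then $e(\tau_k\vee\dots\vee\tau_l)\le2^{1-k}$. Two applications of Fatou's lemma give $e(\limsup\tau_k)=0$.

\textbf{Item b/} Exchanging $\sigma$ and $\tau$ on $A$ produces two stopping times. They remain admissible because $\tau>\sigma\ge T_{u'}\ge T_u$ on $A$. Neither exchange can lower the corresponding cost.
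\end{proof}

\begin{remark}\label{rem:mixed}
Suppose that the individual of rank $u$ with private lottery number $v\in(0,1]$ uses an admissible stopping time $\tau_{u,v}$, jointly measurable in all variables. Let $X_t$ be the measure of $\{(u,v):\tau_{u,v}\le t\}$. Then $X$ is a coverage, and in each scenario $\sigma_u^X$ and $\tau_{u,v}$ have the same distribution over the population. As $\theta$ is non-decreasing and $Q^X$ is non-increasing, the rearrangement inequality gives
\[
\int c_u^X(\sigma_u^X)\,du\le\iint c_u^X(\tau_{u,v})\,du\,dv.
\]
If almost all $\tau_{u,v}$ are optimal against $X$, then so are almost all $\sigma_u^X$, and $X$ is an equilibrium.
\end{remark}

\section{Proof of the myopic characterization}\label{app:myopia}

We treat exact and discretized campaigns together. For $h\ge0$, call a coverage $X$ \emph{$h$-myopic} if there is a countable set $\cU$ of ranks $u\ge h$ such that:
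\begin{itemize}
\item $\cU$ meets every open subinterval of $(0,1)$ of length greater than $h$;
\item for each $u\in\cU$, we have $X\le u-h$ on $[0,\sigma_u^X)$, and $\sigma_u^X$ is optimal for $u$ against $X\wedge(u-h)$.
\end{itemize}

\begin{lemma}\label{lem:tele}
If $X$ is $h$-myopic, $u\in\cU$ and $\tau$ is admissible for $u$, then $\E c_u^X(\sigma_u^X)\le\E c_u^X(\tau)+3Mh$.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_u^X$. The paths $X$ and $X\wedge(u-h)$ agree before $\sigma$, so $\E c_u^X(\sigma)\le\E c_u^X(\tau\wedge\sigma)$. Since
\[
c_u^X(\tau)+c_u^X(\sigma)=c_u^X(\tau\wedge\sigma)+c_u^X(\tau\vee\sigma),
\]
it remains to prove $\E G_u^X(\sigma,\tau\vee\sigma)\le3Mh$.

Fix $\varepsilon>h$. Choose $u=u_0<\dots<u_p$ in $\cU$ with $u_{k+1}-u_k\le2\varepsilon$ and $1-u_p\le2\varepsilon$. Put
\[
s_k=\sigma_{u_k}^X,\qquad s_{p+1}=\infty,\qquad t_k=(\tau\vee s_k)\wedge s_{k+1},\qquad Y_k=X\wedge(u_k-h).
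\]
Then $G_u^X(\sigma,\tau\vee\sigma)=\sum_{k=0}^pG_u^X(s_k,t_k)$. The difference $X-Y_k$ vanishes before $s_k$ and is at most $3\varepsilon$ before $s_{k+1}$. Lemma~\ref{lem:cost}a/ gives
\[
G_u^X(s_k,t_k)\le G_{u_k}^X(s_k,t_k)\le G_{u_k}^{Y_k}(s_k,t_k)+3M\varepsilon\big(\vp^X(t_k)-\vp^X(s_k)\big).
\]
The first term on the right has non-positive expectation, because $s_k$ is optimal for $u_k$ against $Y_k$. The second terms add up to at most $3M\varepsilon$. Let $\varepsilon$ decrease to $h$.
\end{proof}

\begin{theorem}[Myopic characterization]\label{thm:myopia}
Assume \textup{(H1)--(H3)}. A coverage $X$ is an equilibrium if and only if $\sigma_u^X$ is optimal for $u$ against $X\wedge u$ for almost every $u$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cost}a/, $c_u^{X\wedge u}\ge c_u^X$, with equality at $\sigma_u^X$. So optimality of $\sigma_u^X$ against $X$ implies its optimality against $X\wedge u$.

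Conversely, suppose that almost every rank has the latter property, and let $u$ be one of them. Take a countable dense set $\cU$ of such ranks that contains $u$, and apply Lemma~\ref{lem:tele} with $h=0$.
\end{proof}

\begin{cor}\label{cor:value}
Assume \textup{(H1)--(H3)} and $K\equiv1$. Let $v(x)$ be the optimal expected cost of an individual with vaccine cost $xr_V$ when nobody else vaccinates. In every equilibrium, the optimal cost $V_u$ of rank $u$ satisfies
\[
v(\theta(0^+))\le V_u\le v(\theta(u))\le v(\theta(0^+))+\theta(u)-\theta(0^+).
\]
If $\theta$ is constant, every equilibrium has cost $v(\theta)$. This cost does not increase when the filtration is enlarged.
\end{cor}

\begin{proof}
The second inequality follows from $X\ge0$, and the third from $Q^0\le1$. For almost every $w<u$, Lemma~\ref{lem:cost}a/ gives
\[
V_u\ge V_w=\E c_w^X(\sigma_w^X)\ge\E c_w^0(\sigma_w^X)-Mw\ge v(\theta(0^+))-Mw.
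\]
Let $w\to0$. Finally, a larger filtration has more stopping times.
\end{proof}

\section{Equilibrium strategy: the uncertain epidemic}\label{app:unique}

\begin{lemma}\label{lem:stab}
Assume \eqref{eq:density}. If $X$ is $h$-myopic and $Y$ is $h'$-myopic, then $\sup_{t\le T}|X_t-Y_t|\le C_T'(h+h')$ almost surely. The constant $C_T'$ is deterministic and does not depend on $X,Y,h,h'$.
\end{lemma}

\begin{proof}
Let $\cU_X,\cU_Y$ be the two sets of ranks. Take $u\in\cU_Y$ and $u'\in\cU_X$ with $u'-u>h$, and put
\[
\sigma=\sigma_{u'}^X,\quad\tau=\sigma_u^Y,\quad X'=X\wedge(u'-h),\quad Y'=Y\wedge(u-h'),\quad\delta=\int_0^\sigma|X-Y|.
\]
Consider the event $A=\{\sigma<\tau,\ \sigma\le T,\ C_T^2\delta<\kappa(u'-u)\}\in\mathcal F_\sigma$.

On $A$, let $Z$ equal $Y$ before $\sigma$ and $u'-h$ from $\sigma$ on. This path is non-decreasing, and $\int_0^\infty|Z-X'|=\delta$. Moreover $Z\ge Y'$, with equality before $\sigma$. Let $\ell=\min(\tau-\sigma,1)>0$ and evaluate all gains at $(\sigma,\tau)$. Lemma~\ref{lem:cost} gives, on $A$,
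\[
G_{u'}^{X'}\ge G_{u'}^Z-C_T\ell\delta\ge G_u^Z+\Big(\frac{\kappa(u'-u)}{C_T}-C_T\delta\Big)\ell>G_u^Z\ge G_u^{Y'}.
\]
By Lemma~\ref{lem:exchange}b/, $A$ is a null event. Discard these events for all of the countably many pairs $(u,u')$.

Suppose now that $t\le T$ and $X_t-Y_t>2(h+h')$. For small $\eta>0$, choose $u\in\cU_Y\cap(Y_t,Y_t+h'+\eta)$ and $u'\in\cU_X\cap(X_t-h-\eta,X_t)$. Then $u'-u>h$ and $\sigma\le t<\tau$, so $\kappa(u'-u)\le C_T^2\delta$. Let $\eta\to0$ and exchange the roles of $X$ and $Y$. For all $t\le T$ we obtain
\[
|X_t-Y_t|\le2(h+h')+\frac{C_T^2}{\kappa}\int_0^t|X-Y|.
\]
Gronwall's lemma concludes the proof.
\end{proof}

\begin{theorem}[Existence and uniqueness]\label{thm:unique}
Assume \textup{(H1)--(H3)} and \eqref{eq:density}.
\begin{enumerate}[a/]
\item There is an equilibrium $X$, unique up to indistinguishability.
\item Put $X^{n,0}=0$. For $k=1,\dots,n$, let $\tau_k$ be any optimal stopping time for rank $k/n$ against $X^{n,k-1}$, and put $X^{n,k}=X^{n,k-1}+\frac1n\one_{[\tau_k,\infty)}$. Then $X^n=X^{n,n}$ satisfies $\sup_{t\le T}|X_t^n-X_t|\le C_T'/n$ almost surely, for each $T<\infty$.
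\end{enumerate}
\end{theorem}

\begin{proof}
Equilibria are $0$-myopic by Theorem~\ref{thm:myopia}, so Lemma~\ref{lem:stab} gives uniqueness.

The times $\tau_k$ exist by Lemma~\ref{lem:exchange}a/. The paths $X^{n,k-1}$ and $X^{n,k-2}$ agree before $\tau_{k-1}$. Hence \eqref{eq:sort} and Lemma~\ref{lem:exchange}b/ show that $\{\tau_k<\tau_{k-1}\}$ is null. It follows that $X^n$ is a coverage, that $\sigma_{k/n}^{X^n}=\tau_k$, and that $X^n\wedge\frac{k-1}n=X^{n,k-1}$. Thus $X^n$ is $(1/n)$-myopic. By Lemma~\ref{lem:stab}, it converges at the stated rate to a coverage $X$.

We check that $X$ is an equilibrium. By \eqref{eq:comp}, $\vp^{X^n}\to\vp^X$ locally uniformly. By \eqref{eq:comp} and dominated convergence, $\limsup\vp^{X^n}(\infty)\le\vp^X(\infty)$. These functions are non-decreasing, so the convergence is uniform on $[0,\infty]$.

By Fubini's theorem, almost every $u\in(0,1)$ is a continuity point of $\theta$ and, almost surely, of the monotone map $v\mapsto\sigma_v^X\in[0,\infty]$. Fix such a $u$ and let $u_n=\lfloor nu\rfloor/n$. Almost surely, $\sigma_{u_n}^{X^n}\to\sigma_u^X$ and $c_{u_n}^{X^n}\to c_u^X$ uniformly on $[0,\infty]$. Any $\tau$ admissible for $u$ is admissible for $u_n$. Lower semicontinuity, Fatou's lemma and Lemma~\ref{lem:tele} give
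\[
\E c_u^X(\sigma_u^X)\le\liminf_n\E c_{u_n}^{X^n}(\sigma_{u_n}^{X^n})\le\lim_n\Big(\E c_{u_n}^{X^n}(\tau)+\frac{3M}n\Big)=\E c_u^X(\tau).\qedhere
\]
\end{proof}

\section{Equilibrium cost in a finite population}\label{app:finite}

We use the notation of Section~\ref{sec:finite}, with $\rho=\gamma/\beta$, $m=\rho N$ and $\Lambda_t=\int_0^t\lambda$. Define
\begin{align*}
\cL f(n,i)&=\lambda n[f(n-1,i+1)-f(n,i)]+\lambda m[f(n,i-1)-f(n,i)],\\
\Delta^r&=\cL W^r+\lambda(1-W^r)-\dis W^r.
\end{align*}
Equation \eqref{eq:W} is the dynamic programming equation $\min(r-W^r,\Delta^r)=0$. We have $0\le\Delta^r\le\beta$, since $\cL W^r\le0$ wherever $W^r=r$.

\begin{lemma}\label{lem:W}
\begin{enumerate}[a/]
\item $W^r$ is non-decreasing in $n$ and in $i$, and $r-W^r$ is non-decreasing in $r$.
\item If $n<m$, then $W^r(n,i)\le i/(m-n)$.
\item There are $c>0$ and $N_0$, depending only on $\rho$ and $\rmin$, such that $W^r(n,i)<\rmin$ whenever $N\ge N_0$, $i\le cN$ and $n\le m+cN$.
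\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Item a/} Write $W=W^r$ and use induction on $2n+i$. Monotonicity in $i$ follows directly from \eqref{eq:W}, whose denominator is non-increasing in $i$. For monotonicity in $n$ we may assume $i\ge1$ and $W(n+1,i)<r$. Let $q$ be the denominator in \eqref{eq:W} at $(n,i)$. Then
\begin{align*}
(q+1)W(n+1,i)&=1+(n+1)W(n,i+1)+mW(n+1,i-1)\\
&\ge1+nW(n-1,i+1)+mW(n,i-1)+W(n,i)\ge(q+1)W(n,i).
\end{align*}
Finally, $W^r$ is an infimum of affine functions of $r$ with slopes in $[0,1]$.

\textbf{Item b/} Let $(n_t,i_t)$ be the chain with generator $\cL$ started at $(n,i)$. The option of never vaccinating gives $W^r\le\E\Lambda_\infty$. The process $i_t-\int_0^t(n_v-m)\,d\Lambda_v$ is a martingale and $n_t\le n$. Hence
\begin{equation}\label{eq:tail}
\E\Lambda_\infty\le i/(m-n)\qquad(n<m).
\end{equation}

\textbf{Item c/} Take $b=\rho\rmin/12$, $c=b\rmin/4$ and $N_0=1/b$. Let $\zeta\le\infty$ be the first time at which $n_t\le m-bN$. Before $\zeta$, infections occur at rate at least $\lambda m/2$, and at most $3bN$ of them occur up to $\zeta$. So $\E\Lambda_\zeta\le\rmin/2$. The martingale above gives $\E i_\zeta\le cN(1+\E\Lambda_\zeta)\le3cN/2$. By \eqref{eq:tail}, $\E(\Lambda_\infty-\Lambda_\zeta)\le3c/(2b)=3\rmin/8$.
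\end{proof}

\begin{lemma}\label{lem:dev}
\begin{enumerate}[a/]
\item From a stage with state $(s,i)$, a susceptible player $j$ can secure a continuation cost at most $W^{r_j}(s-1,i)$, whatever the others do.
\item In a Nash equilibrium, almost surely, if $j$ is vaccinated in an event that leaves the state $(s,i)$, then $W^{r_j}(s,i)=r_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Item a/} Let her use the \emph{myopic rule}: vaccinate as soon as $W^{r_j}(s_t-1,i_t)=r_j$. Consider $e^{-\dis t}W^{r_j}(s_t-1,i_t)$, replaced by her discounted cost once she is infected or vaccinated. While she waits, its drift is $e^{-\dis t}\Delta^{r_j}=0$. Vaccinations of others cannot raise it, by Lemma~\ref{lem:W}a/. It is thus a non-negative supermartingale, which proves a/. If she waits a time $\varepsilon$ before applying the rule, the bound increases by at most $\beta\varepsilon$.

\textbf{Item b/} Let $j$ follow her strategy until the moment $\tau_j$ at which she would be vaccinated. Instead of being vaccinated, she waits a time $\varepsilon$ and then applies the myopic rule. This is a legitimate strategy, because the state is constant within a stage.

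The play up to that moment is unchanged, including any simultaneous vaccinations of others. She is therefore left with exactly $s$ other susceptibles. By a/, the equilibrium property gives
\[
\E\big[e^{-\dis\tau_j}(r_j-W^{r_j}(s,i))\one_{j\text{ is vaccinated}}\big]\le\beta\varepsilon.
\]
The integrand is non-negative and $\varepsilon$ is arbitrary.
\end{proof}

After such an event a remaining player faces $s-1$ other susceptibles, one fewer than in Lemma~\ref{lem:dev}b/. This discrepancy must not be allowed to accumulate over a number of vaccinations of order $N$. We absorb it in a single fictitious individual, who has no effect on the game.

Her state is $g_t\in\{0,1\}$. It is $0$ until the first vaccination event and is reset to $0$ at every vaccination event. After the first one, it jumps from $0$ to $1$ at rate $\lambda$, using an independent clock. Put
\[
\hat x_t=\begin{cases}
(s_t-1,\,i_t)&\text{before the first vaccination event},\\
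(s_t,\,i_t)&\text{after it, if }g_t=0,\\
(s_t-1,\,i_t+1)&\text{if }g_t=1,
\end{cases}
\qquad
\epsilon_t=\frac{g_t}{\max(i_t+1,\,m-s_t)}.
\]
These processes are eventually constant, so they are defined at $t=\infty$.

\begin{lemma}\label{lem:error}
There is a constant $C=C(\rho,\rmin)$ such that, in every Nash equilibrium, $\E\epsilon_t\le C/N$ for all $t\in[0,\infty]$.
\end{lemma}

\begin{proof}
Since $\epsilon_t\le1$, we may assume $N\ge N_0$. By Lemmas~\ref{lem:dev}b/ and~\ref{lem:W}c/, every vaccination event leaves
\begin{equation}\label{eq:alt}
i>cN\quad\text{or}\quad s>m+cN.
\end{equation}
Call infections and recoveries \emph{steps}. A step taken with $s$ susceptibles changes $i$ by $\pm1$, with conditional mean $d(s)=(s-m)/(s+m)$. Let $\cM_k$ be the sum of the centered increments over the first $k$ steps, kept constant after the last step. It is a martingale with at most $2N$ increments, each bounded by $2$.

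Fix a small $c'\le c/2$. By Azuma's inequality, the event $A=\{\max_k|\cM_k|\le c'N\}$ fails with probability at most $2e^{-c'^2N/16}$. We distinguish three cases.

\textbf{Case $s_t\le m-c'N$.} Here $\epsilon_t\le1/(c'N)$.

\textbf{Case $|s_t-m|<c'N$.} Suppose that $A$ holds and $g_t=1$, and consider the steps since the last vaccination event. Their negative conditional means add up to at least $-2c'N/\rho$. Their centered increments add up to at least $-2c'N$. By \eqref{eq:alt}, either they start from $i>cN$, or at least $cN/2$ of them are taken with $s>m+cN/2$ and have mean at least $c/(4\rho+c)$. Thus
\[
\frac{i_t}N\ge\min\Big(c,\frac{c^2}{2(4\rho+c)}\Big)-2c'\Big(1+\frac1\rho\Big)\ge c'
\]
if $c'$ is small enough. Again $\epsilon_t\le1/(c'N)$.

\textbf{Case $s_t\ge m+c'N$.} Let $k$ be the number of steps up to $t$. All of them had mean at least $d_*=c'/(2\rho+c')$, so $i_t\ge d_*k+\cM_k$. Let $L$ be the last index $l$ with $\cM_l<-d_*l/2$, or $0$ if there is none. Then
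\[
\frac{k+1}{i_t+1}\le L+1+\frac2{d_*},
\]
and Azuma's inequality bounds $\E L^2$ in terms of $d_*$ alone.

The number of steps has compensator $\int(s+m)\,d\Lambda\ge m\Lambda$. After the usual time change to a unit Poisson process, $m\Lambda_t\le E_1+\dots+E_{k+1}$ with independent standard exponential variables $E_l$. The variable $E^*=\sup_l(E_1+\dots+E_l)/l$ is square integrable, by Doob's inequality for reverse martingales. Given the whole play, $g_t=1$ has probability at most $\Lambda_t$. This case therefore contributes at most
\[
\E\Big[\frac{\Lambda_t}{i_t+1}\one_{s_t\ge m+c'N}\Big]\le\frac1m\E\Big[E^*\Big(L+1+\frac2{d_*}\Big)\Big]\le\frac CN.\qedhere
\]
\end{proof}

\begin{theorem}[Finite population]\label{thm:finite}
The game of Section~\ref{sec:finite} has a Nash equilibrium. There is a constant $C$, depending only on $\beta/\gamma$ and $\rmin$, such that the following holds for every $N$, every initial state, every $\dis\ge0$ and every Nash equilibrium.
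\begin{enumerate}[a/]
\item The expected cost of each player $j$ satisfies
\[
W^{r_1}(s_0-1,i_0)-\frac CN\le J_j\le W^{r_j}(s_0-1,i_0).
\]
\item If $r(t)$ is the lowest cost among the susceptibles at time $t$, then
\[
\E\int_0^\infty e^{-\dis t}\one_{s_t\ge1}\frac{i_t}{i_t+1}\Delta^{r(t)}(\hat x_t)\,dt\le\frac CN.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Existence.} At each stage, consider the susceptibles $j$ with $W^{r_j}(s-1,i)=r_j$. If there are any, designate the one with the largest label. She chooses delay $0$, and all other players choose $\infty$. If a designated player fails to comply, nobody else ever vaccinates again.

On the path of play, $j$ waits a positive time only where $W^{r_j}<r_j$, and is vaccinated only where $W^{r_j}=r_j$. As in Lemma~\ref{lem:dev}a/, her continuation cost is at most $W^{r_j}\le r_j$. So vaccinating without being designated does not help. A designated player who refuses faces the one-person problem, whose value is $r_j$. Hence no deviation is profitable.

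\textbf{A lower bound.} Fix any equilibrium. Consider a stage selected on the basis of the public history, with starting date $\sigma$, at which $j$ is susceptible. The expectations below are restricted to the event that this stage occurs. Let $r$ be at most the cost of every player who is then susceptible. Let $\xi\le\infty$ be the date at which $j$ is infected or vaccinated, and let $\Gamma$ be her discounted cost, evaluated with vaccine cost $r$.

Follow $\Phi_t=W^r(\hat x_t)$, and replace it by $1$ when $j$ is infected and by $r$ when she is vaccinated. We work in the filtration containing all signals. Initially $\Phi\ge W^r(s_\sigma-1,i_\sigma)$, by Lemma~\ref{lem:W}a/.

At a vaccination event $\Phi$ becomes $r$, so it does not decrease. This is clear if $j$ is vaccinated. Otherwise the new value of $\hat x$ is the state $(s,i)$ left by the event. Lemma~\ref{lem:dev}b/ and the monotonicity of $r-W^r$ then give $W^r(s,i)=r$.

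Between vaccination events there are two possibilities. If $g=0$, then $\hat x$ jumps with exactly the rates of $\cL$, counting the infection of the fictitious individual when she is present. The drift of $e^{-\dis t}\Phi$ is $e^{-\dis t}\Delta^r(\hat x)$. If $g=1$, all rates, including the infection rate of $j$, are $i/(i+1)$ times those at $\hat x$. The drift is then
\[
e^{-\dis t}\Big[\frac i{i+1}\Delta^r(\hat x)-\dis\frac{W^r(s-1,i+1)}{i+1}\Big]\ge e^{-\dis t}\Big[\frac i{i+1}\Delta^r(\hat x)-\dis\epsilon_t\Big],
\]
by Lemma~\ref{lem:W}b/. On $\{\xi=\infty\}$, the same Lemma gives $\Phi_\infty\le\epsilon_\infty$. Consequently
\begin{equation}\label{eq:lower}
\E\Gamma\ge\E\big[e^{-\dis\sigma}W^r(s_\sigma-1,i_\sigma)\big]+\E\int_\sigma^\xi e^{-\dis t}\frac{i_t}{i_t+1}\Delta^r(\hat x_t)\,dt-\E\,\mathcal E(\sigma,\xi),
\end{equation}
where $\mathcal E(\sigma,\xi)=\int_\sigma^\xi\dis e^{-\dis t}\epsilon_t\,dt$ if $\dis>0$, and $\mathcal E(\sigma,\xi)=\epsilon_\infty\one_{\xi=\infty}$ if $\dis=0$. In both cases Lemma~\ref{lem:error} gives $\E\,\mathcal E(0,\infty)\le C/N$.

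\textbf{Item a/} The upper bound is Lemma~\ref{lem:dev}a/. For the lower bound, apply \eqref{eq:lower} at the first stage with $r=r_1$, and note that $J_j\ge\E\Gamma$.

\textbf{Item b/} Apply \eqref{eq:lower} with $r=r_j$ at the first stage where $j$ is the susceptible with the smallest label. She could switch to the myopic rule at that stage. Hence $\E\Gamma$ is at most the first term on the right of \eqref{eq:lower}, and the expected integral is at most $\E\,\mathcal E(\sigma,\xi)$. The intervals $[\sigma,\xi)$ of the different players partition $\{t:s_t\ge1\}$. Summing over $j$ gives b/.
\end{proof}

\section{Relation between the finite and the mean field equilibria}\label{app:limit}

For the deterministic SIR epidemic started at $(S,I)$ with $S\ge0$, $I>0$ and no vaccination, define
\[
P(S,I)=\int_0^\infty e^{-\dis t}d(1-e^{-\Lambda(t)}),\qquad z(I)=\frac{\beta I}{\beta I+\dis},\qquad R(S,I)=\min(P(S,I),z(I)).
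\]
Here $\Lambda'=\beta(I+S(1-e^{-\Lambda}))-\gamma\Lambda$ and $\Lambda(0)=0$. This scalar equation shows that $P$ is continuous and strictly increasing in $S$. In the notation of \citet{lt}, $P=\zeta_d/S$, and $z(I)=r$ defines their threshold $I^*$ when $\dis>0$. We use three elementary facts.
\begin{enumerate}[(F1)]
\item Under any vaccination, $I$ is strictly increasing and then strictly decreasing, the first phase being possibly empty. With infection cost $1$ and vaccine cost $r$, the derivative of \eqref{eq:cost} has the sign of $z(I(t))-r$.
\item Without further vaccination, vaccinating immediately is optimal if and only if $R(S,I)\ge r$. Indeed, if $z<r$ the cost first decreases. If $z\ge r$ it is non-decreasing and then non-increasing on $[0,\infty]$, so only the dates $0$ and $\infty$ compete.
\item If $P(S,I)>z(I)$, then $S>\rho$. Otherwise $I$ decreases, and $P=\int z\,(\lambda+\dis)e^{-\dis t-\Lambda}dt\le z(I)$.
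\end{enumerate}

\begin{lemma}\label{lem:lln}
Let $(n_N/N,i_N/N,r_N)\to(S,I,r)$, with $n_N+i_N\le N$, $I>0$ and $0<r<1$.
\begin{enumerate}[a/]
\item If $R(S,I)<r$, then $W^{r_N}(n_N,i_N)<r_N$ for large $N$.
\item If $R(S,I)>r$, then $W^{r_N}(n_N,i_N)=r_N$ for large $N$, and $\Delta^{r_N}(n_N,i_N)\to\beta I(1-r)-\dis r>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the law of large numbers of \citet{kurtz}, the rescaled chain converges in probability to the SIR solution, uniformly on bounded intervals. Apply \eqref{eq:tail} at a late date, when $S<\rho$ and $I$ is small. It shows that $\Lambda$ converges in probability uniformly on $[0,\infty]$. Hence $W^{r_N}(n_N,i_N)$ tends to the deterministic optimal cost, and (F2) gives a/.

For b/, take a small ball around $(S,I)$ on which $R>r+\eta$ for some $\eta>0$. The convergence just proved holds along all convergent sequences, so $H=r_N-W^{r_N}$ tends to $0$ uniformly on the rescaled states in the ball. Wherever $H>0$ in the ball, the equation $\Delta^{r_N}=0$ gives, for large $N$,
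\[
\cL H=\lambda(1-r_N)-\dis r_N+(\lambda+\dis)H\ge c_0>0.
\]
Suppose that $H(x_0)>0$ at a state $x_0$ in the ball of half the radius. Put $\psi(x)=H(x)-c_1|x-x_0|$, where the distance is the rescaled $\ell^1$ distance and $c_1=c_0/(4\beta+2\gamma)$. The maximum of $\psi$ on the ball is positive. It is therefore attained at a state $x_1$ with $H(x_1)>0$ and $|x_1-x_0|=o(1)$. The successors of $x_1$ lie in the ball, so $\cL\psi(x_1)\le0$. But $\cL|\cdot-x_0|\le2\beta+\gamma$, so $\cL\psi(x_1)\ge c_0/2$, a contradiction. Thus $H=0$ on the smaller ball, and b/ follows.
\end{proof}

\begin{theorem}[Large population limit]\label{thm:limit}
Consider games of Section~\ref{sec:finite} with fixed $\beta,\gamma,\dis$ and with costs in $[\rmin,\rmax]\subset(0,1)$. Suppose that $i_0/N\to I_0>0$, and that $N^{-1}\sum_j\delta_{r_j}$ converges weakly to a measure $\mu$ of mass $S_0>0$. In each of the two cases below, and for any choice of Nash equilibria, $(s_t/N,i_t/N)$ converges in probability to the indicated path at each continuity time $t>0$ of that path.
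\begin{enumerate}[a/]
\item The measure $\mu$ is a point mass at $r$. The path has no vaccination until the first time $t_*\le\infty$ at which $R\ge r$. If $t_*<\infty$, the susceptible fraction then drops to the least $S^\dagger\ge0$ with $R(S^\dagger,I(t_*))\ge r$. There is no later vaccination.
\item The measure $\mu$ has a bounded density and gives no mass to $[0,R(S_0,I_0))$. The path is the equilibrium of Theorem~\ref{thm:unique} for the SIR model with $K\equiv1$, $r_I=r_V=1$, and $\theta$ the quantile function of $\mu/S_0$.
\end{enumerate}
\end{theorem}

The path in a/ is the equilibrium with unlimited capacity found by \citet{lt}.

\begin{proof}
\textbf{Limit points.} Let $\nu^N$ give mass $1/N$ to the pair (cost, date) of each vaccination. Let $S_t^N$ give mass $1/N$ to the cost of each susceptible. These measures have mass at most $1$, the drift of $i_t/N$ is bounded, and the infection and recovery martingales are $O(N^{-1/2})$ on bounded intervals.

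By tightness and Skorokhod's representation, any subsequence has a further subsequence along which, almost surely, $i_t/N\to I(t)$ locally uniformly, $\nu^N\to\nu$ vaguely, and $S_t^N\to S_t$ weakly at every date not charged by $\nu$. With $S(t)$ the mass of $S_t$ and $\Lambda(t)=\int_0^t\beta I$, the limit satisfies
\[
e^{\Lambda(t)}S_t(dr)=\mu(dr)-\int_{[0,t]}e^{\Lambda(v)}\nu(dr,dv),\qquad I'=(\beta S-\gamma)I.
\]
Write $R(t)=R(S(t),I(t))$, and similarly $P(t)$ and $z(t)$. Set $S(0^-)=S_0$. We claim that, almost surely,
\begin{equation}\label{eq:rule}
S_t\big([0,R(t))\big)=0\ \text{ for all }t,\qquad r\le R(t)\ \text{ for $\nu$-almost all }(r,t).
\end{equation}

\textbf{First property.} Suppose it fails at a date $t$ not charged by $\nu$. Then the lowest remaining cost in the $N$-th game has upper limit less than $R(t)$. By Lemma~\ref{lem:lln}b/, the integrand in Theorem~\ref{thm:finite}b/ has a positive lower limit at $t$. By Fatou's lemma, such dates almost surely form a null set. Right-continuity gives the property for all $t$.

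\textbf{Second property.} Suppose that $\nu([r,1]\times J)>0$ for every neighborhood $J$ of $t$. We show that
\begin{equation}\label{eq:cascade}
R\big(S(t^-)-\nu([r,1]\times\{t\}),\,I(t)\big)\ge r.
\end{equation}
Fix $r'<r$ and a short interval $J$ around $t$, open in $[0,\infty)$, whose boundary is not charged by $\nu$. For large $N$, a player with cost above $r'$ is vaccinated during $J$. The last such event leaves a state where $W^{r'}=r'$, by Lemmas~\ref{lem:dev}b/ and~\ref{lem:W}a/. By Lemma~\ref{lem:lln}a/, every limit point of that state has $R\ge r'$. Its susceptible fraction is at most the one before $J$, minus $\nu([r,1]\times\{t\})$. Shrinking $J$ and letting $r'\to r$ gives \eqref{eq:cascade}.

This proves the second property at dates not charged by $\nu$. At a charged date it also does so, provided that $\nu(\cdot\times\{t\})$ is carried by a single cost. That is automatic in case a/. In case b/, this measure is carried by $[0,R(t^-)]$, by \eqref{eq:cascade}. It is also carried by $[R(t^-),1]$, by the first property if $t>0$ and by hypothesis if $t=0$. So \eqref{eq:rule} holds. It remains to show that it determines the path.

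\textbf{Case a/} If $t_0$ is the infimum of the vaccination dates, then $R(t_0^-)\ge R(t_0)\ge r$ by right-continuity. So there is no vaccination before $t_*$. Suppose $t_*<\infty$. By \eqref{eq:rule}, $S(t_*)\ge S^\dagger$.

If this inequality were strict, then $P(t_*)>r$, and \eqref{eq:rule} would force $z(t_*)=r$. By (F3), $I$ would increase just after $t_*$. We would then have $R>r$ and $S>0$, contrary to \eqref{eq:rule}. Hence $S(t_*)=S^\dagger$.

If $S^\dagger=0$ we are done. Otherwise $P(t_*)=r$. Suppose that $R(t)\ge r$ for some $t>t_*$. By (F1), vaccinating at $t$ costs strictly more than vaccinating at $t_*$. Since $P(t)\ge r$, never vaccinating costs at least as much as vaccinating at $t$ when the campaign is stopped at $t$. By Lemma~\ref{lem:cost}a/, it costs no less when the campaign is stopped at $t_*$. This gives $P(t_*)>r$, a contradiction. So $R<r$ after $t_*$, and there is no later vaccination.

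\textbf{Case b/} Define the coverage $X$ by $S(t)=S_0e^{-\Lambda(t)}(1-X_t)$, so that $\beta I=\lambda^X$. By \eqref{eq:rule}, the measure $e^{\Lambda(t)}S_t$ vanishes below $\sup_{v\le t}R(v)$ and equals $\mu$ above it. Vaccination thus proceeds in order of cost. For almost every $u$, we get $R(t)\le\theta(u)$ for $t<\sigma:=\sigma_u^X$, and $R(\sigma)\ge\theta(u)$ if $\sigma<\infty$.

Put $c=c_u^{X\wedge u}$. If $\sigma<\infty$, the coverage $X\wedge u$ leaves at least $S(\sigma)$ susceptibles at that date. So (F2) gives $c(t)\ge c(\sigma)$ for $t\in[\sigma,\infty]$. If $t<\sigma$ and $z(t)>\theta(u)$, then $P(t)\le\theta(u)$. Lemma~\ref{lem:cost}a/ yields
\[
c(t)\ge c_u^{X\wedge X_t}(\infty)\ge c(\infty)\ge c(\sigma).
\]
At all other dates before $\sigma$ we have $c'\le0$, by (F1). Hence $\sigma$ minimizes $c$. By Theorem~\ref{thm:myopia}, each realization of $X$ is an equilibrium of the deterministic game, and by Theorem~\ref{thm:unique} there is only one.

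In both cases all limit points equal the same deterministic path, which gives convergence in probability.
\end{proof}

\begin{remark}\label{rem:threat}
The restriction in case b/ is needed. Take $\dis=0$ and $\mu$ uniform on an interval whose interior contains $R(S_0,I_0)$. The mean field equilibrium vaccinates at time $0$ exactly the costs below some $R^*<R(S_0,I_0)$, and brings $R$ down to $R^*$.

The equilibrium constructed in Theorem~\ref{thm:finite} calls on the highest eligible costs first. By Lemma~\ref{lem:lln}b/, it vaccinates at time $0$ a positive mass of costs above $R^*$. Suppose that a limit point had $R(0)=R^*$. The first property in \eqref{eq:rule}, whose proof did not use the restriction, shows that all costs below $R^*$ would be vaccinated too. The coverage would exceed that of the mean field equilibrium, contradicting $R(0)=R^*$. With unequal costs, threats can therefore change the limit.
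\end{remark}

\end{document}
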